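# On the price of separable losses for structured prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable losses are known to be inconsistent under MAP decoding, even on distributions that the model can represent. A different decoder restores consistency on these distributions, and we determine how accurately the loss must then be minimized. For sentences of $n$ words, the required accuracy is about $1/n$ for BIO tagging and $1/n^2$ for non-projective dependency parsing. For projective parsing and constituency parsing it is $2^{-\Theta(n^2)}$, and no separable loss does better with any decoder.

## 1 Introduction

Taggers and parsers are often trained with a sum of classification losses, one per word. Corro (2023) showed that these losses are not Bayes consistent for named-entity recognition (NER) and dependency parsing. His counterexamples are well specified, meaning that a conditional random field (CRF) over the same parts represents them exactly. They rely on maximum *a posteriori* (MAP) decoding of the learned scores. We ask how much of this failure remains when the decoder is arbitrary.

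Inconsistency itself disappears, because the losses estimate marginals and a CRF is determined by its marginals. What remains is quantitative. The table gives the excess surrogate risk that must be reached, with the best possible decoder, to guarantee an excess 0-1 risk below $1/13$ on well-specified distributions.

| Problem | CRF loss | Separable softmax loss |
|---|---|---|
| NER, at least three labels | $\Omega(1)$ | $\Theta(1/n)$ |
| Non-projective parsing | $\Omega(1)$ | $1/n^2$, up to a factor $O(\log^2 n)$ |
| Projective parsing | $\Omega(1)$ | $2^{-\Theta(n^2)}$ |
| Binary constituency parsing | $\Omega(1)$ | $2^{-\Theta(n^2)}$ |

Our main result is the obstruction in the last two rows. We construct two CRFs such that every tree is far from optimal for one of them, although their marginals agree to $\Omega(n^2)$ bits. The obstruction applies to every separable loss, convex or not.

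We measure accuracy with calibration functions, which Osokin et al. (2017) and Nowak et al. (2019) studied for structured prediction. The former exhibit calibration functions of order $1/|Y|$, where $Y$ is the output set. Ours are much smaller, since there are only $2^{O(n)}$ projective trees. Mao et al. (2023) design consistent structured losses, and Nueve et al. (2024) obtain consistency from low-dimensional statistics under low-noise assumptions.

The closest positive result is due to Straszak and Vishnoi (2019). They prove that maximum-entropy distributions are polynomially stable in their marginals when the marginal polytope has small facet coefficients. This gives some polynomial bound for the first two rows. We find the exponents, and show that stability fails for the last two rows.

Exponential ill-conditioning is known for general 0/1 matrices (Alon and Vu, 1997) and for array scaling (Franks and Reichenbach, 2021), and three-way tables can encode any linear program (De Loera and Onn, 2006). Our chain of doubling relations borrows from Newman (2019), who builds on an idea of Speyer to obtain torsion $2^{\Theta(n^2)}$ in complexes with $n$ vertices. The additional difficulty here is that the chain must form a face of the polytope of parse trees. Otherwise the distributions need not be CRFs.

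## 2 Calibration

Outputs are vectors $y\in Y\subseteq\{0,1\}^C$. The set of parts $C$ is partitioned into $s$ *sites*, and each output selects one part per site. In the main text the sites are the words, so $s=n$. We work pointwise and omit the input. The *marginals* of a distribution $p$ on $Y$ are $\mathbb E_p[y]$.

Let $\mathcal G$ be the set of CRFs $p_\theta(y)\propto\exp\langle\theta,y\rangle$ with $\theta\in\mathbb R^C$, and let $\overline{\mathcal G}$ be its closure. We use the following standard facts (Barndorff-Nielsen, 1978). Taking marginals is a homeomorphism from $\overline{\mathcal G}$ onto $\operatorname{conv}Y$, and it maps $\mathcal G$ onto the relative interior. The preimage of $\mu$ has maximum entropy among distributions with marginals $\mu$. We denote this entropy by $\bar H(\mu)$, so $\bar H$ is continuous.

A *face* is the set of minimizers in $Y$ of a linear function. A face of a face is a face. If the support of $p$ is a face on which $\log p$ is affine, then $p\in\overline{\mathcal G}$: it suffices to penalize the other outputs more and more heavily. In particular, every distribution on an affinely independent face belongs to $\overline{\mathcal G}$.

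The *regret* of an output, that is, its excess 0-1 risk, and the excess surrogate risk of scores $w$ under a loss $\ell\ge0$ are

$$\rho(y,p)=\max_{y'}p(y')-p(y),\qquad \Delta(w,p)=\mathbb E_p[\ell(w,y)]-\inf_{w'}\mathbb E_p[\ell(w',y)].$$

**Definition 1.** The calibration function of $\ell$ under the best decoder is

$$\zeta_\ell(\varepsilon)=\sup_d\ \inf\{\Delta(w,p): p\in\mathcal G,\ \rho(d(w),p)\ge\varepsilon\},$$

where $d$ ranges over all maps from scores to $Y$.

**Definition 2.** A loss is *separable* if $\ell(w,y)=\sum_{e\in C}y_e\,\varphi_e(w)$ for some functions $\varphi_e$ with values in $[0,\infty)$. Its *scale* is $\|\ell\|=\inf_w\max_y\ell(w,y)$.

In words, $\ell$ is a sum of nonnegative terms, each of which reads the gold part at one site. A term may depend on all the scores, so the definition includes the per-position marginal likelihood of Kakade et al. (2002).

The losses studied by Corro (2023) take $\varphi_e=-\log\pi_e(w)$, where $\pi(w)$ is the softmax within each site. We call this the *softmax loss* and write $\zeta_{\rm sep}$ for its calibration function. If $p$ has marginals $\mu$, its excess risk is $\sum_e\mu_e\log(\mu_e/\pi_e(w))$.

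**Lemma 1.** *Let $p,q\in\overline{\mathcal G}$ have marginals $\mu,\nu$. Suppose that every output has regret greater than $\varepsilon$ under $p$ or under $q$. Then, for every $w$,*

$$\zeta_\ell(\varepsilon)\le\max\{\Delta(w,p),\Delta(w,q)\}.$$

*If $\mu$ and $\nu$ have the same support, then also $\zeta_{\rm sep}(\varepsilon)\le\sum_{e:\mu_e>0}(\nu_e-\mu_e)^2/\mu_e$.*

*Proof.* Fix $d$ and $w$, and suppose by symmetry that $\rho(d(w),p)>\varepsilon$. Take $p_j\in\mathcal G$ converging to $p$. For large $j$ we have $\rho(d(w),p_j)>\varepsilon$. Moreover, $p_j\ge(1-\eta_j)p$ with $\eta_j\to0$. Since $\ell\ge0$, the optimal surrogate risk of $p_j$ is at least $1-\eta_j$ times that of $p$. Hence $\limsup_j\Delta(w,p_j)\le\Delta(w,p)$, which proves the first claim. For the second, let $\pi(w)\to\mu$ and bound the Kullback–Leibler divergence at each site by the $\chi^2$ divergence. ∎

## 3 Negative log-likelihood and maximum-entropy decoding

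Our point of comparison is the negative log-likelihood $-\log p_w(y)$ of the CRF. The following bound is standard.

**Theorem 1.** *For every $Y$, the negative log-likelihood satisfies $\zeta_{\rm nll}(\varepsilon)\ge\varepsilon^2/2$.*

*Proof.* A mode of any distribution $q$ has regret at most $\|p-q\|_1$ under $p$. MAP decoding returns a mode of $p_w$, and $\Delta(w,p)=\mathrm{KL}(p\,\|\,p_w)$ for $p\in\mathcal G$. Pinsker's inequality concludes. ∎

For the softmax loss we use the following *maximum-entropy decoder*. Given $w$, find $\nu\in\operatorname{conv}Y$ minimizing $\sum_e\nu_e\log(\nu_e/\pi_e(w))$. Then return a mode of the distribution $q\in\overline{\mathcal G}$ with marginals $\nu$.

**Lemma 2.** *Let $p\in\mathcal G$ have marginals $\mu$, let $\Delta=\Delta(w,p)$, and let $m=(\mu+\nu)/2$. The regret $\rho$ of this decoder satisfies*

$$\rho^2\le\|p-q\|_1^2\le4\big(\bar H(m)-\bar H(\mu)\big)+4\big(\bar H(m)-\bar H(\nu)\big).$$

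*Moreover, $\|\sqrt\mu-\sqrt\nu\|_2\le2\sqrt\Delta$ and $\|\mu-\nu\|_1\le4\sqrt{s\Delta}$.*

*Proof.* The first inequality is as in Theorem 1. Let $r=(p+q)/2$. By Pinsker's inequality,

$$2H(r)-H(p)-H(q)=\mathrm{KL}(p\,\|\,r)+\mathrm{KL}(q\,\|\,r)\ge\tfrac14\|p-q\|_1^2,$$

and $H(r)\le\bar H(m)$.

By the choice of $\nu$, both $\mu$ and $\nu$ have divergence at most $\Delta$ from $\pi(w)$. The divergence dominates the squared Hellinger distance, so $\sqrt\mu$ and $\sqrt\nu$ are both within $\sqrt\Delta$ of $\sqrt{\pi(w)}$. The last bound follows from Cauchy–Schwarz and $\|\sqrt\mu+\sqrt\nu\|_2\le2\sqrt s$. ∎

Suppose now that $Y$ is generated by an unambiguous acyclic dynamic program. We assume that parts are emitted by its rules and that a derivation uses each item at most once.

A *flow* assigns a weight $f_r\ge0$ to each rule, subject to conservation. That is, the total weight $f_v$ of the rules deriving a non-axiom item $v$ equals the total weight of the rules using $v$, or $1$ if $v$ is the goal. Let $p^f$ be the distribution obtained by expanding items from the goal down, choosing rule $r$ at $v$ with probability $f_r/f_v$. By induction from the goal, $p^f$ uses $r$ with probability $f_r$.

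**Lemma 3.** *Any two flows satisfy $\|p^f-p^{f'}\|_1\le2\|f-f'\|_1$. If $p\in\overline{\mathcal G}$ has rule marginals $f$, then $p=p^f$.*

*Proof.* Expand items in a fixed top-down order and couple the two choices optimally at each step. The first disagreement cannot occur at $v$ if $f_v$ or $f'_v$ is zero. Otherwise it occurs at $v$ with probability at most

$$\frac{f_v}2\sum_r\Big|\frac{f_r}{f_v}-\frac{f'_r}{f'_v}\Big|\le\frac12\sum_r|f_r-f'_r|+\frac12|f_v-f'_v|\le\sum_r|f_r-f'_r|,$$

where $r$ ranges over the rules deriving $v$. Summing over $v$ proves the first claim. For $p\in\mathcal G$, the second claim is the usual top-down sampling with inside weights. It extends to $\overline{\mathcal G}$ by the first claim. ∎

## 4 Named-entity recognition

**Problem definition.** Each word receives a tag $\mathsf O$, $\mathsf B_l$ or $\mathsf I_l$, where $l$ is a mention label. The tag $\mathsf I_l$ must be preceded by $\mathsf B_l$ or $\mathsf I_l$. The parts are the pairs of a position and a tag.

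**Inference algorithms.** Tag sequences are paths from $v_0$ to $v_n$ in a graph with nodes $v_i$ and $(i,l)$. The edges $v_{i-1}\to v_i$, $v_{i-1}\to(i,l)$ and $(i-1,l)\to(i,l)$ emit $\mathsf O$, $\mathsf B_l$ and $\mathsf I_l$ at position $i$, respectively. The edge $(i,l)\to v_i$ closes a mention and emits nothing.

**Theorem 2.** *For any number of labels, $\zeta_{\rm sep}(\varepsilon)\ge\varepsilon^2/(576n)$. With at least three labels, $\zeta_{\rm sep}(1/13)=O(1/n)$.*

*Proof.* An emitting edge carries the marginal of its tag. A closing edge carries $\mu_{i,\mathsf B_l}+\mu_{i,\mathsf I_l}-\mu_{i+1,\mathsf I_l}$, where nonexistent parts count as zero. Each marginal thus enters at most three edges. Lemmas 2 and 3 give $\rho\le6\|\mu-\nu\|_1\le24\sqrt{n\Delta}$.

For the converse, allow only the following tags:

- $\mathsf B_1,\mathsf B_3$ at position 1;
- $\mathsf B_2,\mathsf I_1,\mathsf I_3$ at even positions;
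- $\mathsf B_1,\mathsf I_2,\mathsf I_3$ at the other odd positions.

Also require equality in the valid inequality $y_{1,\mathsf B_3}\ge y_{n,\mathsf I_3}$. The resulting face contains one sentence-long mention of label 3. Its other elements correspond to the strings in $\{\mathsf B,\mathsf I\}$ on positions $2,\dots,n$ with no two consecutive $\mathsf I$.

Let $p_r$ give probability $1/5$ to the long mention. Otherwise, let it draw a string from the stationary Markov chain in which $\mathsf I$ is always followed by $\mathsf B$, and $\mathsf B$ is followed by $\mathsf I$ with probability $r$. The numbers of transitions $\mathsf{BI}$, $\mathsf{IB}$ and $\mathsf{BB}$ are affine in the tags, and the long mention has a part of its own. Hence $p_r\in\overline{\mathcal G}$ for $0<r<1$, and also for $r=1$ by closedness.

Take $p=p_1$ and $q=p_{1-8/n}$, with $n\ge12$. The two alternating strings have probability $2/5$ under $p$, and at most $(1-8/n)^{(n-3)/2}\le\exp(-3)$ under $q$. They therefore have regret at least $0.15$ under $q$, while every other output has regret at least $1/5$ under $p$. The marginals differ in $2(n-1)$ coordinates, each equal to $2/5$ under $p$, and each difference is $O(1/n)$. Lemma 1 concludes. ∎

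## 5 Non-projective dependency parsing

**Problem definition.** The parts are arcs $h\to u$ from a head $h\in\{0,\dots,n\}$ to a word $u\ne h$. The outputs are the spanning arborescences rooted at $0$. The results of this section and the next hold with or without the constraint that $0$ has a single child. This constraint defines a face, so bounds on $\bar H$ carry over, and our examples satisfy it.

**Separable loss.** Each site consists of the arcs entering one word. The softmax loss is then the head selection loss (Zhang et al., 2017), whose scale is at most $n\log n$.

**Theorem 3.** *There is a constant $c>0$ such that, for $n\ge2$ and $0<\varepsilon\le1$,*

$$\zeta_{\rm sep}(\varepsilon)\ge\frac{c\,\varepsilon^4}{n^2\log^2(n/\varepsilon)}.$$

*Conversely, $\zeta_{\rm sep}(1/13)=O(1/n^2)$.*

*Proof.* Suppose that the maximum-entropy decoder has regret at least $\varepsilon$, and let $\tau=2\sqrt\Delta$. Then $\tau>0$, and we may assume $\tau\le1$. In Lemma 2, $\sqrt m$ is within $\tau$ of both $\sqrt\mu$ and $\sqrt\nu$. Lemma 6 in Appendix A therefore gives $\varepsilon^2=O(n\tau\log(n/\tau))$. Hence $\tau=\Omega\big(\varepsilon^2/(n\log(n/\varepsilon))\big)$.

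For the converse, consider the face on which word $1$ has head $0$, each word $1<i<n$ has head $i-1$ or $n$, and word $n$ has head $n-1$ or $1$. If word $n$ takes head $n-1$, acyclicity forces the chain $b=(0\to1\to\dots\to n)$. If it takes head $1$, the $k=n-2$ middle words may choose freely. Let $a$ be the tree in which they all take head $n$.

For $2/3\le\alpha<1$, let $p_\alpha$ choose $b$ with probability $1-\alpha$. Otherwise, word $n$ takes head $1$ and each middle word independently takes head $n$ with probability $2/(3\alpha)$. Since $b$ has an arc of its own, $\log p_\alpha$ is affine on the face for $\alpha>2/3$. Thus all the $p_\alpha$ lie in $\overline{\mathcal G}$. Only the marginals of word $n$ depend on $\alpha$.

Take $p=p_{2/3}$ and $q=p_\alpha$ with $\alpha=\frac23(1-3/k)^{-1}$ and $k\ge27$. Every tree other than $a$ has regret at least $1/3$ under $p$. The tree $a$ has regret at least $1/5$ under $q$, because $q(b)\ge1/4$ and $q(a)\le\exp(-3)$. Lemma 1 gives $\zeta_{\rm sep}(1/13)\le\frac92(\alpha-\frac23)^2=O(1/n^2)$. ∎

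## 6 Projective dependency parsing

**Problem definition.** We now keep only the arborescences in which no two arcs cross. The parts and sites are unchanged.

**Inference algorithms.** The dynamic program of Eisner (1996), in its usual form with complete and incomplete items, meets the conditions of Section 3. It has $O(n^2)$ items and $O(n^3)$ rules. Each rule has at most two antecedents and emits at most one arc.

**Hard distributions.** We first construct two distributions on triples, and then encode triples as trees. A function on $I\times J\times K$ is *pairwise* if it is a sum of functions of two coordinates. The three *margins* of a function are obtained by summing out one coordinate.

**Lemma 4.** *Let $N\ge2$, $M=N^2-1$, $|I|=|J|=4N$ and $|K|\ge40N-39$. There are a set $Z\subseteq I\times J\times K$ with $|Z|\le20N^2$ and distributions $P,Q$ on $Z$ such that:*

1. *$Z$ is the zero set of a nonnegative pairwise function;*
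2. *a real function supported on $Z$ whose three margins vanish is zero;*
3. *$P$ and $Q$ have disjoint supports, and each has an atom of mass greater than $1/12$;*
4. *each margin of $P-Q$ has $\ell_1$ norm at most $2^{-M}$.*

*Proof.* A *square* is an $I\times J$ matrix $[uv|jj']=(\delta_u-\delta_v)(\delta_j-\delta_{j'})^\top$, where $u\ne v$, $j\ne j'$ and $\delta$ denotes a standard basis vector. For distinct rows $u,v,x$ and distinct columns $j,j',l,l'$, expanding each row shows that

$$2[uv|jj']-[xu|ll']=[uv|lj']+[uv|jl']+[vx|lj]+[vx|j'l']+[xu|j'j].\tag{1}$$

*Step 1: a chain of doublings.* Split $I$ and $J$ into $N$ blocks of four indices each. Write $\alpha(i),\beta(j)\in\{1,\dots,N\}$ for the block numbers. Pairs of blocks are the cells of an $N\times N$ grid. Fix a path through adjacent cells that visits every cell once, and number the cells $0,\dots,M$ along it.

Let $\sigma_0$ be any square in cell $0$. Given $\sigma_{t-1}=[uv|jj']$ in cell $t-1$, we define move $t$ as follows. Suppose that the path changes the column block. Choose distinct $l,l'$ in the new column block. Choose a row $x$ of the current row block that was not used in move $t-1$, or not used in $\sigma_0$ if $t=1$. Such a row exists because a move uses at most three indices of any block. Set $\sigma_t=[xu|ll']$, and let $F_t$ be the set of five squares on the right of (1). If the path changes the row block, use the transposed construction.

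Telescoping (1) gives

$$\sigma_0-\sum_{t=1}^M2^{-t}\sum_{S\in F_t}S=2^{-M}\sigma_M.\tag{2}$$

*Step 2: independence.* We claim that $\mathcal F=\{\sigma_0\}\cup F_1\cup\dots\cup F_M$ is linearly independent. In the notation of move $t$, consider the five entries

$$(u,l),\quad(u,l'),\quad(x,l),\quad(x,l'),\quad(x,j).$$

They are zero in $\sigma_0$ and in every square of $F_1,\dots,F_{t-1}$. Indeed, the first four lie in a new cell. The last lies in cell $t-1$, which was previously touched only by move $t-1$ or by $\sigma_0$, and not in row $x$.

Within $F_t$, each of the first four entries is nonzero only in the corresponding square of (1). The last is nonzero only in the third and fifth squares. In a vanishing linear combination, the coefficients of $F_M$ are therefore zero, then those of $F_{M-1}$, and so on down to $\sigma_0$.

*Step 3: colors.* For a move between two cells, let $(\alpha,\beta)$ be the cell with the smaller coordinate sum. Give the $r$-th square of the move the color

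$$(\alpha+\beta,\ \ \alpha\bmod2,\ \ \text{horizontal or vertical},\ \ r).$$

Call $\alpha+\beta$ the *level* of this color. Give $\sigma_0$ a color of its own, whose level is the coordinate sum of cell $0$. There are at most $20(2N-2)+1=40N-39$ colors, and we identify them with elements of $K$. Write $\lambda(k)$ for the level of $k$, with $\lambda(k)=0$ if $k$ is unused.

Put $D(i,j,k)=\alpha(i)+\beta(j)-\lambda(k)$. On the four nonzero entries of a square of color $k$, we have $D\in\{0,1\}$. Two different squares of color $k$ come from cells $(\alpha,\beta)$ and $(\alpha',\beta')$ such that $\alpha-\alpha'=\beta'-\beta$ is even and nonzero. They therefore share no row and no column. Moreover, a row of the first and a column of the second give $D\in\alpha-\alpha'+\{0,1\}$, so $D\notin\{0,1\}$.

Let $Z$ consist of the triples $(i,j,k)$ such that some square of color $k$ is nonzero at $(i,j)$. Then $|Z|=4(5M+1)\le20N^2$. By the previous paragraph, $Z$ is the zero set of

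$$D(D-1)+\mathbf 1[\text{color }k\text{ does not use row }i]+\mathbf 1[\text{color }k\text{ does not use column }j].$$

This function is nonnegative because $D$ is an integer. It is pairwise because $D(D-1)$ is quadratic in $\alpha(i),\beta(j),\lambda(k)$. This proves property 1.

Let $z$ be supported on $Z$ with zero margins. Squares of one color share no row or column, so the $(i,k)$ and $(j,k)$ margins force $z$ to be a multiple of $S$ on the four triples of each $S\in\mathcal F$. The $(i,j)$ margin and Step 2 then force all these multiples to vanish. This proves property 2.

*Step 4: the distributions.* Define $z$ to be $\sigma_0$ on the triples of $\sigma_0$, and $-2^{-t}S$ on the triples of $S\in F_t$. Its $(i,k)$ and $(j,k)$ margins vanish, and its $(i,j)$ margin is $2^{-M}\sigma_M$ by (2). Its positive and negative parts $z^+,z^-$ both have total mass $\gamma=12-10\cdot2^{-M}\in[4,12)$. Take $P=z^+/\gamma$ and $Q=z^-/\gamma$. The triples of $\sigma_0$ give atoms of mass $1/\gamma$ in both, and $\|\sigma_M\|_1=4$. This proves properties 3 and 4. ∎

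**Lemma 5.** *If $n=|I|+|J|+|K|+2$, there is an injection $T:I\times J\times K\to Y$ such that:*

1. *the image of $T$ is a face;*
2. *each coordinate of $T(i,j,k)$ depends on at most two of $i,j,k$;*
3. *each function of two of $i,j,k$ is a linear function of $T(i,j,k)$.*

*Proof.* Number the elements of $I,J,K$ from $1$. Name the words, from left to right,

$$a_0,\dots,a_{|I|+1},\quad b_1,\dots,b_{|J|},\quad c_1,\dots,c_{|K|}.$$

The tree $T(i,j,k)$ contains the arcs

$$0\to a_0,\qquad a_0\to a_t\ \ (1\le t\le i),\qquad a_i\to c_k,\qquad c_k\to b_j,\qquad b_j\to a_t\ \ (t>i).$$

Every other $b$-word is attached to its neighbor on the side of $b_j$, and every other $c$-word to its neighbor on the side of $c_k$. This tree is projective, and property 2 is immediate. The indicators of the pairs $(i,k)$, $(j,k)$ and $(i,j)$ are

$$y_{a_i\to c_k},\qquad y_{c_k\to b_j},\qquad y_{b_j\to a_{i+1}}-y_{b_j\to a_i},$$

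which proves property 3 and injectivity.

We obtain the image by passing to a face three times. First, forbid all arcs that occur in no $T(i,j,k)$. Every remaining tree has at least one arc of type $a\to c$ and at least one of type $c\to b$.

Second, require exactly one of each type, say $a_i\to c_k$ and $c_{k'}\to b_j$. This forces the arcs between neighboring $b$-words and between neighboring $c$-words. Since arcs cannot cross, $k'\le k$. A word $a_t$ with $t<i$ cannot have a $b$-word as head, as that arc would cross $a_i\to c_k$. Neither can $a_i$, as that would create a cycle. A word $a_t$ with $t>i$ cannot have head $a_0$, again because of $a_i\to c_k$, so it has some head $b_{j_t}$. The absence of crossings gives

$$j\ge j_{i+1}\ge\dots\ge j_{|I|+1}.$$

Third, $(k-k')+(j-j_{|I|+1})$ is a nonnegative linear function of $y$ on this face. It vanishes exactly on the image of $T$. ∎

**Theorem 4.** *For projective parsing with $n\ge96$ words, every separable loss satisfies*

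$$\zeta_\ell(1/13)\le n^2\,2^{-\lfloor n/48\rfloor^2}\,\|\ell\|.$$

*Proof.* Apply Lemmas 4 and 5 with $N=\lfloor n/48\rfloor$ and $|K|=n-8N-2$, and identify triples with trees. Pairwise functions are linear on the image of $T$. Hence $Z$ is a face by property 1 of Lemma 4, and it is affinely independent by property 2. If $U$ is uniform on $Z$, then

$$p=\tfrac{12}{13}P+\tfrac1{13}U\qquad\text{and}\qquad q=\tfrac{12}{13}Q+\tfrac1{13}U$$

both belong to $\overline{\mathcal G}$.

Every tree $y$ has $P(y)=0$ or $Q(y)=0$. In the first case, $\rho(y,p)\ge\frac{12}{13}\max P>\frac1{13}$, and the second case is symmetric. Lemma 1 therefore applies.

Let $\mu,\nu$ be the marginals of $p,q$. Each arc indicator depends on at most two indices, so $|\mu_e-\nu_e|\le2^{-M}$. If $e$ occurs in no tree of $Z$, both marginals are zero. Otherwise both are at least $1/(260N^2)$. Thus

$$\mu\le(1+\eta)\nu,\qquad\nu\le(1+\eta)\mu,\qquad\text{where }\eta=520N^2\,2^{-N^2}.$$

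The surrogate risks of $w$ are $\langle\mu,\varphi(w)\rangle$ and $\langle\nu,\varphi(w)\rangle$. Since $\varphi\ge0$, they are within a factor $1+\eta$ of each other for every $w$.

Let $R\le\|\ell\|$ be the optimal risk under $p$. The optimal risk under $q$ is at least $R/(1+\eta)\ge(1-\eta)R$. Along a minimizing sequence for $p$, we therefore have $\Delta(w,p)\to0$ and $\limsup\Delta(w,q)\le2\eta R$. Finally, $1040N^2\le n^2$. ∎

The exponent $n^2$ cannot be improved, because head selection already attains it.

**Theorem 5.** *For projective parsing, $\zeta_{\rm sep}(\varepsilon)\ge\varepsilon^8\,2^{-O(n^2)}$. Consequently, $\zeta_{\rm sep}(\varepsilon)=2^{-\Theta(n^2)}$ for every fixed $0<\varepsilon\le1/13$.*

*Proof.* We use the sensitivity theorem of Cook et al. (1986). Let $B$ be an integer matrix with $d$ columns whose subdeterminants are at most $D$ in absolute value. If $Bx\le b$ and the system $Bx'\le b'$ is feasible, then that system has a solution with $\|x-x'\|_\infty\le dD\|b-b'\|_\infty$.

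The flows of Eisner's program with arc marginals $\mu$ are the solutions of $Af=b(\mu)$, $f\ge0$. Here $A$ has one row per item and one per arc, so it has $O(n^2)$ rows. Each column has at most four nonzero entries, all $\pm1$. By Hadamard's inequality, the subdeterminants of $A$ are at most $2^{O(n^2)}$. The same holds for the matrix obtained by stacking $A$, $-A$ and minus the identity.

Take any $\mu,\nu\in\operatorname{conv}Y$, and let $f$ be the flow of the maximum-entropy distribution with marginals $\nu$. By sensitivity, some flow $f'$ with marginals $\mu$ satisfies $\|f-f'\|_1\le2^{O(n^2)}\|\mu-\nu\|_1$. By Lemma 3, this also bounds the total variation distance $\tau$ between $p^f$ and $p^{f'}$. Fano's inequality for an optimal coupling gives

$$\bar H(\nu)-\bar H(\mu)\le H(p^f)-H(p^{f'})\le\tau\log|Y|+2\sqrt\tau\le2^{O(n^2)}\|\mu-\nu\|_1^{1/2}.$$

Apply this bound to the two entropy differences in Lemma 2. We obtain $\rho^2\le2^{O(n^2)}\Delta^{1/4}$, which is the first claim. The second follows from Theorem 4, since $\zeta_{\rm sep}$ is nondecreasing. ∎

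Appendix B proves both theorems for constituency parsing.

## 7 Conclusion

On well-specified distributions, the inconsistency found by Corro (2023) can be removed by changing the decoder. For BIO tagging and non-projective parsing, the cost in accuracy is a small polynomial in the sentence length. For projective and constituency parsing, every separable loss pays a factor $2^{\Omega(n^2)}$, and this exponent is tight. Efficient exact inference therefore does not imply that a global loss can be replaced with local ones at polynomial cost.

## Limitations

Our results concern the worst case and the 0-1 loss, and the constant in the exponent of Theorem 4 is too small to matter at ordinary sentence lengths. They bound excess risk, not sample size.

Pairs of CRFs like those behind Theorem 4 necessarily have very large scores. Indeed, the symmetrized divergence between $p_\theta$ and $p_{\theta'}$ equals $\langle\theta-\theta',\mu-\nu\rangle$.

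We do not know the largest regret that can replace $1/13$, and we have not determined the optimal dependence on $\varepsilon$. The maximum-entropy decoder serves to prove tightness, and we make no claim about its speed.

## References

- N. Alon and V. H. Vu. 1997. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*.
- O. Barndorff-Nielsen. 1978. *Information and Exponential Families in Statistical Theory*. Wiley.
- W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos. 1986. Sensitivity theorems in integer linear programming. *Mathematical Programming*.
- C. Corro. 2023. On the inconsistency of separable losses for structured prediction. *EACL*.
- J. A. De Loera and S. Onn. 2006. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*.
- J. Eisner. 1996. Three new probabilistic models for dependency parsing: An exploration. *COLING*.
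- C. Franks and P. Reichenbach. 2021. Barriers for recent methods in geodesic optimization. *CCC*.
- S. Kakade, Y. W. Teh and S. Roweis. 2002. An alternate objective function for Markovian fields. *ICML*.
- T. Koo, A. Globerson, X. Carreras and M. Collins. 2007. Structured prediction models via the matrix-tree theorem. *EMNLP-CoNLL*.
- A. Mao, M. Mohri and Y. Zhong. 2023. Structured prediction with stronger consistency guarantees. *NeurIPS*.
- A. Newman. 2019. Small simplicial complexes with prescribed torsion in homology. *Discrete & Computational Geometry*. arXiv:1707.09271.
- A. Nowak, F. Bach and A. Rudi. 2019. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958.
- E. Nueve, B. Waggoner, D. Kimpara and J. Finocchiaro. 2024. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818.
- A. Osokin, F. Bach and S. Lacoste-Julien. 2017. On structured prediction theory with calibrated convex surrogate losses. *NeurIPS*.
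- D. Straszak and N. K. Vishnoi. 2019. Maximum entropy distributions: Bit complexity and stability. *COLT*. arXiv:1711.02036.
- X. Zhang, J. Cheng and M. Lapata. 2017. Dependency parsing as head selection. *EACL*.

## A Continuity of the maximum entropy of arborescences

**Lemma 6.** *For non-projective parsing with $n\ge2$, let $\mu,\nu\in\operatorname{conv}Y$ satisfy $\|\sqrt\mu-\sqrt\nu\|_2\le\tau$, where $0<\tau\le1$. Then $\bar H(\nu)-\bar H(\mu)=O(n\tau\log(n/\tau))$.*

*Proof.* The uniform distribution has marginals $\bar\mu$ equal to $2/(n+1)$ on arcs leaving $0$ and $1/(n+1)$ on the others. Let $\mu_t=(1-t)\mu+t\bar\mu$ for $0<t\le1$.

For a set $S$ of $k\ge2$ words, let $E(S)$ be the expected number of words of $S$ whose head is outside $S$. This number is at least $1$ in every tree. Under $\bar\mu$, its expectation is $1+(k-1)(n+1-k)/(n+1)\ge4/3$. Under $\mu_t$, we thus have

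$$E(S)\ge1+t/3.\tag{3}$$

*Step 1: balanced weights.* The vector $\mu_t$ is in the relative interior of $\operatorname{conv}Y$, so it is the marginal vector of a CRF. Let $a_{uh}>0$ be the multiplicative weight of the arc $h\to u$. Define a matrix indexed by words by $L_{uu}=\sum_ha_{uh}$ and $L_{uv}=-a_{uv}$. Let $G=L^{-1}$, and set $G_{0v}=0$. By the matrix-tree theorem (Koo et al., 2007), the partition function is $\det L$ and

$$(\mu_t)_{h\to u}=a_{uh}(G_{uu}-G_{hu}).$$

Rescaling the rows of $L$ does not change the distribution. Since $G$ is nonnegative with positive diagonal, we may multiply row $u$ by $(\mathbf 1^\top G)_u$. We can thus assume $\mathbf 1^\top L=\mathbf 1^\top$. With the convention $a_{0u}=1$, this says that $\sum_ha_{uh}=\sum_ha_{hu}$ at every vertex.

Put $\kappa_{uv}=(a_{uv}+a_{vu})/2$. Then $(L+L^\top)/2$ is the Laplacian of $\kappa$ with row and column $0$ removed.

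*Step 2: a cut estimate.* Suppose that $S$ is connected by edges with $\kappa\ge\alpha$, and that all edges leaving $S$ have $\kappa\le\beta$. We claim that

$$E(S)\le1+4n^3\beta/\alpha.\tag{4}$$

For distinct $u,v\in S$, let $x_h=G_{hu}-G_{hv}$. Cauchy–Schwarz along a path from $u$ to $v$ gives

$$x_u-x_v=x^\top Lx=\sum_{\{i,j\}}\kappa_{ij}(x_i-x_j)^2\ge\frac\alpha n(x_u-x_v)^2.$$

Hence $x_u-x_v\le R:=n/\alpha$. The sum $\sum_ja_{hj}(x_h-x_j)$ equals $1$ at $h=u$, equals $-1$ at $h=v$, and vanishes elsewhere, including at $0$. So $x$ is largest at $u$ and smallest at $v$, and $x_u-x_h\le R$ for all $h$. Also, $x_u-x_v=(G_{uu}-G_{vu})+(G_{vv}-G_{uv})$ is a sum of two nonnegative terms.

Fix $v\in S$ and let $g_h=G_{hv}-G_{vv}$. We have just shown that $-R\le g\le0$ on $S$. We have also shown that $G_{uu}-G_{hu}\le g_u-g_h+R$ for $u\in S$.

Let $W=\sum_{u\in S,h\notin S}a_{uh}\le2n^2\beta$. By balance, $\sum_{u\in S,h\notin S}a_{hu}=W$ as well, and

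$$\sum_{u,h\in S}a_{uh}(g_u-g_h)=\sum_{u\in S}g_u\sum_{h\notin S}(a_{hu}-a_{uh})\ge-RW.$$

Since $\sum_{u\in S}\sum_ha_{uh}(g_u-g_h)=\sum_{u\in S}(LG)_{uv}=1$, we obtain

$$E(S)\le RW+\sum_{u\in S,h\notin S}a_{uh}(g_u-g_h)\le1+2RW.$$

This proves (4).

*Step 3: the partition function.* Run Kruskal's algorithm for a maximum spanning tree of $\kappa$. For each component $S$ not containing $0$ that appears during the run, let $\beta_S$ be the weight of the edge that merges it into a larger component. If $|S|\ge2$, let $\alpha_S$ be the weight of the edge that created it.

The product of the tree's weights is $\prod_S\beta_S\big/\prod_{|S|\ge2}\alpha_S$. Indeed, an edge joining two components without $0$ is counted twice in the numerator and once in the denominator. Any other tree edge is counted once in the numerator.

Singletons satisfy $\beta_{\{u\}}\ge L_{uu}/n$. There are fewer than $n$ other components, and they satisfy $\beta_S/\alpha_S\ge t/(12n^3)$ by (3) and (4).

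Adding a skew-symmetric matrix to a positive definite matrix cannot decrease its determinant. So $\det L\ge\det\frac{L+L^\top}2$, and the latter is at least the product of the tree's weights by the matrix-tree theorem. Therefore

$$\Xi:=\frac{\det L}{\prod_uL_{uu}}\ge\Big(\frac t{12n^4}\Big)^n.$$

*Step 4: the entropy.* Let $c_{h\to u}=-\log(a_{uh}/L_{uu})\ge0$, so that the CRF is $\exp(-\langle c,y\rangle)/\Xi$. Then $\bar H(\mu_t)=\langle c,\mu_t\rangle+\log\Xi$, and this is at most $n\log n$. Summing over all head assignments that contain $e$ gives $t/(n+1)\le(\mu_t)_e\le\exp(-c_e)/\Xi$. Hence

$$\langle c,\mu_t\rangle\le\Lambda_t\quad\text{and}\quad\max_ec_e\le\Lambda_t,\qquad\text{where }\Lambda_t=2n\log(12n^5/t).$$

By Gibbs' inequality, every $\nu'\in\operatorname{conv}Y$ satisfies

$$\bar H(\nu')-\bar H(\mu_t)\le\langle c,\nu'-\mu_t\rangle.\tag{5}$$

Take $t=\tau^2/(2n)$ and $d=\sqrt\nu-\sqrt{\mu_t}$. Since $\|\sqrt\mu-\sqrt{\mu_t}\|_2^2\le\|\mu-\mu_t\|_1\le\tau^2$, we have $\|d\|_2\le2\tau$. Write $\nu-\mu_t=2\sqrt{\mu_t}\,d+d^2$ coordinatewise. Then (5) and Cauchy–Schwarz give

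$$\bar H(\nu)-\bar H(\mu_t)\le2\Lambda_t\|d\|_2+\Lambda_t\|d\|_2^2\le8\tau\Lambda_t.$$

Inequality (5), applied at $r$ in place of $t$, also gives $\bar H(\mu_{2r})-\bar H(\mu_r)\le rn\Lambda_r$. Summing over $r=t/2,t/4,\dots$ and using the continuity of $\bar H$ yields $\bar H(\mu_t)-\bar H(\mu)=O(nt\Lambda_t)=O(\tau^2\Lambda_t)$. As $\Lambda_t=O(n\log(n/\tau))$, the lemma follows. ∎

## B Separable losses for constituency parsing

Binary bracketings of $n$ words are triangulations of a convex polygon with $n+1$ vertices, and nontrivial spans are its diagonals. Each such span is a site with two parts, "present" and "absent". The softmax loss is then a sum of binary logistic losses, with scale $O(n^2)$.

**Theorem 6.** *Theorems 4 and 5 hold for binary constituency parsing.*

*Proof.* The proof of Theorem 5 applies with the CKY program in place of Eisner's. The marginals of absent spans are determined by those of present spans, and their scores can be absorbed in the same way. For Theorem 4, it suffices to prove Lemma 5 in this setting.

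Name the vertices, in cyclic order,

$$u,\ a_1,\dots,a_{|I|},\ v,\ b_1,\dots,b_{|J|},\ x,\ c_1,\dots,c_{|K|}.$$

Let $T(i,j,k)$ contain the triangle $a_ib_jc_k$, with the three remaining polygons triangulated by fans from $v$, $x$ and $u$. Each part depends on at most two indices, and the sides of the central triangle are the pair indicators. It remains to show that the image of $T$ is a face.

Forbid all diagonals that occur in no $T(i,j,k)$. In a remaining triangulation, the neighbors of $v$ are $a$-vertices and $b$-vertices, and both kinds occur. Consecutive neighbors are adjacent, so there is a diagonal $a_ib_j$. Likewise, there are diagonals $b_{j'}c_k$ and $c_{k'}a_{i'}$.

Pass to the face on which these are the only three diagonals joining different groups among $a,b,c$. They do not cross, so $i'\le i$, $j\le j'$ and $k\le k'$. The polygon that they enclose has no available diagonal, since diagonals within a group are forbidden. It is therefore a triangle. In the three outer polygons only the fan diagonals are available, so the triangulation is $T(i,j,k)$. ∎
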